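# On the Global Stabilization of Locally Convergent Algorithms with Arbitrary Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally convergent algorithm can be stabilized by combining it with a globally convergent descent algorithm. The usual theorems guarantee that its local behavior survives when the local convergence is superlinear or linear. This paper describes a switching scheme for which any rate will do. Suppose that the iterates remain in a compact set and that, from any point near the solutions, $n$ local steps reduce the best residual to at most $\rho(n)$, where $\rho$ is unknown and tends to zero. The scheme draws one random number. With probability one, its best residual after $N$ evaluations is at most $(1+o(1))\rho(N-h(N))$, where $h$ is a prescribed function tending to infinity arbitrarily slowly. For deterministic switching rules the optimal worst-case slowdown is exactly two. If $\rho=O(\gamma)$, for an arbitrarily slow rate $\gamma$ chosen in advance, the scheme eventually uses the local algorithm alone. No switching rule, even a randomized one, can do this for all rates.

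## 1. Introduction.

Many algorithms for optimization and root finding are known to converge only from a sufficiently good initial guess. Polak [1] gave abstract models for combining such an algorithm $A_1$ with a globally convergent descent algorithm $A_2$. His Model 3 takes a step of $A_1$ whenever a residual $c_1$ is at most $q^j$, where $q\in(0,1)$ and $j$ counts the earlier steps of $A_1$. His Theorem 3 assumes that $A_1$ reduces $c_1$ monotonically and superlinearly near the whole solution set. It concludes that a compact infinite sequence of iterates accumulates only at solutions and is eventually constructed by $A_1$ alone.

Many related schemes have appeared since. They include the watchdog technique [2], the hybrid Newton methods of [3], and the schemes of [4], [5], which preserve superlinear convergence in nonsmooth settings. In [6], Anderson acceleration is safeguarded by a summable threshold proportional to $(j+1)^{-1-\varepsilon}$. In [7], a nonmonotone test is shown to become inactive for Anderson acceleration of a contraction with unknown factor, given differentiability at the solution and bounded coefficients. These papers exploit the structure of their problems to obtain conclusions which have no counterpart in an abstract model. However, the results known to us on retaining the local behavior rest on at least linear local convergence.

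In this paper we remove that restriction in the setting of [1], and we determine what its removal costs. Theorem 1 obtains the conclusions of Polak's theorem for nonmonotone local convergence at any rate $O(\gamma)$, with $\gamma$ prescribed. Theorem 2, the main result, needs no bound on the rate. For compact sequences of iterates, it shows that one random choice preserves the local bound on the best residual, asymptotically and with probability one. Without the random choice, at most a factor of two is lost in the number of evaluations. Theorems 3 and 4 concern all rules which obtain new points by applying $A_1$ or $A_2$ to old ones. They show that the factor of two is unavoidable for deterministic rules, and that the prescribed rate in Theorem 1 is unavoidable even for randomized rules.

Several of our tools are borrowed. Halving a descent tolerance is a device of [8]. Switching between local and global maps with two thresholds is familiar in control [9], as is relaxing a test until it absorbs an unknown constant [10]; Theorem 1 is an argument of this type. Restart schedules for unknown running times appear in [11], randomly shifted schedules in [12], and the choice of a random time scale in [13]. The lower bounds use a resisting oracle [14] and a diagonal argument of the kind associated with bounded families of sequences [15]. The factor of two in [16] is a different one: it is the cost of certifying each accelerated step.

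## 2. An Abstract Stabilization Scheme and Its Limitations.

We work with the abstract problem of [1].

**Problem 1:** Let $\Delta\subset F$ be closed subsets of a Banach space. Find a point of $\Delta$, the set of desirable points.

We are given a set $F_1$, with $\Delta\subset F_1\subset F$, and maps $A_1:F_1\to2^F$, $A_2:F\to2^F$ with nonempty values. We also have a residual $c_1:F_1\to[0,\infty)$ and a cost $c_2:F\to\mathbb R$. We put $c_1=+\infty$ outside $F_1$. Neighborhoods are relative to $F$, and a sequence is called compact if it lies in a compact set.

**Assumption 1:** The cost $c_2$ is continuous, and every $z\in F\setminus\Delta$ has a neighborhood $V$ and a number $\delta>0$ such that
$$c_2(z'')\le c_2(z')-\delta\qquad\forall z'\in V,\quad\forall z''\in A_2(z').\tag{2.1}$$

**Assumption 2:** If $y_k\to y$ and $c_1(y_k)\to0$, then $y\in\Delta$.

Assumption 1 is hypothesis (i) of Theorem 3 in [1]. Assumption 2 is the property which the proof there draws from the continuity of $c_1$ and from its vanishing only on $\Delta$. The remaining hypothesis in [1] is that, for every $q\in(0,1)$, there is an open set containing $\Delta$, with closure in $F_1$ and invariant under $A_1$, on which
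$$c_1(x')\le q\,c_1(x)\qquad\forall x'\in A_1(x).\tag{2.2}$$
We replace (2.2) as follows.

**Definition:** A *rate* is a nonincreasing sequence of positive numbers $\rho(0),\rho(1),\dots$ tending to zero. An *orbit* is a sequence satisfying $y_{m+1}\in A_1(y_m)$. We say that $A_1$ *has rate $\rho$ on* $U$ if, for every $n\ge0$, every orbit $y_0,\dots,y_n$ with $y_0\in U$ lies in $F_1$ and satisfies
$$\min_{0\le m\le n}c_1(y_m)\le\rho(n).\tag{2.3}$$
It has *local rate $\rho$ at* $z$ if it has rate $\rho$ on a neighborhood of $z$.

For continuous maps in finite dimensions, a local rate exists whenever the algorithm converges locally to zeros of $c_1$.

**Lemma 1:** Suppose that $A_1$ is single valued, that $A_1$ and $c_1$ are continuous on $F_1$, and that $U$ is compact. Suppose that the iterates of every $y\in U$ remain in $F_1$ and satisfy $\inf_n c_1(A_1^n(y))=0$. Then $A_1$ has some rate on $U$.

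**Proof:** The continuous functions $\phi_n(y)=\min_{m\le n}c_1(A_1^m(y))$ decrease to zero on $U$. By Dini's theorem they do so uniformly. Take $\rho(n)=\max_U\phi_n+2^{-n}$. ¤

**Algorithm Model**

**Data:** $x_0\in F$; positive integers $n_0,n_1,\dots$.

**Step 0:** Set $i=0$, $j=0$.

**Step 1:** If $c_1(x_i)\le2^{-j}$, go to step 3; else go to step 2.

**Step 2:** Compute a $y\in A_2(x_i)$. If $c_2(y)\le c_2(x_i)-2^{-j}$, set $x_{i+1}=y$, $i=i+1$ and go to step 1; else go to step 3.

**Step 3:** Set $z_j=x_i$, $n=0$. If $c_1(x_i)=0$, stop; else go to step 4.

**Step 4:** If $x_i\in F_1$, $c_1(x_i)>2^{-j-1}$ and $n<n_j$, compute an $x_{i+1}\in A_1(x_i)$, set $i=i+1$, $n=n+1$ and repeat step 4; else set $j=j+1$ and go to step 1. ¤

As in [1], every new iterate lies in $A_1(x_i)\cup A_2(x_i)$, and no earlier point needs to be stored. We call the orbit constructed from $z_j$ in step 4 *round $j$*. The round *succeeds* if its last point satisfies $c_1\le2^{-j-1}$, and *fails* otherwise. After a success that point becomes $z_{j+1}$, with no evaluation of $A_2$.

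**Lemma 2:** Suppose that $A_1$ has rate $\rho$ on $U$, that $z_l\in U$, and that $j$ is the first index $j\ge l$ whose round fails. Then round $j$ has exactly $n_j$ steps, and the least value $\mu$ of $c_1$ on rounds $l,\dots,j$ satisfies
$$2^{-j-1}<\mu\le\rho(n_j).\tag{2.4}$$

**Proof:** These rounds together form one orbit starting in $U$. It stays in $F_1$, so round $j$ can fail only by using all $n_j$ steps. The orbit therefore has at least $n_j$ steps, and (2.3) gives $\mu\le\rho(n_j)$. At each of its points except the last, a step was taken in some round $j'\le j$, so that $c_1>2^{-j'-1}\ge2^{-j-1}$ there. At the last point $c_1>2^{-j-1}$ because the round fails. ¤

**Theorem 1:** Suppose that Assumptions 1 and 2 hold, that $\gamma$ is a rate, and that the $n_j$ are chosen so that
$$2^j\gamma(n_j)\to0.\tag{2.5}$$
Under these assumptions:

(i) If $\{z_j\}$ is infinite, all its accumulation points are in $\Delta$. If $\{x_i\}$ is finite, its last element is in $\Delta$. If $\{x_i\}$ is infinite and has an accumulation point, then $\{z_j\}$ is infinite.

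(ii) Suppose that both sequences are infinite and that $A_1$ has a local rate $\rho=O(\gamma)$ at *one* accumulation point $z^*$ of $\{z_j\}$. Then $A_2$ is evaluated only finitely often. For every neighborhood $U$ of $z^*$ there is an $I$ such that $x_I\in U$ and $x_{i+1}\in A_1(x_i)$ for all $i\ge I$.

(iii) Suppose that every point of $\Delta$ has a neighborhood and a constant $C$ such that all orbits from that neighborhood stay in $F_1$ and satisfy $c_1(y_n)\le C\gamma(n)$ for all $n$. If $\{x_i\}$ is infinite and compact, then all its accumulation points are in $\Delta$, and $x_{i+1}\in A_1(x_i)$ for all large $i$.

**Proof:** (i) For each $j$, either $c_1(z_j)\le2^{-j}$, or some $y\in A_2(z_j)$ satisfies $c_2(y)>c_2(z_j)-2^{-j}$. Let a subsequence converge to $z^*$. If the first alternative holds infinitely often along it, then $z^*\in\Delta$ by Assumption 2. Otherwise (2.1) cannot hold at $z^*$, and again $z^*\in\Delta$.

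Suppose that $\{x_i\}$ is finite. Then either the model stops at a zero of $c_1$, or $\{z_j\}$ is infinite and eventually equal to the last $x_i$. In both cases that point is in $\Delta$. Next, suppose that $\{x_i\}$ is infinite and $\{z_j\}$ is finite. Then the model eventually cycles between steps 1 and 2 with $j$ fixed. Hence $c_2(x_i)\to-\infty$, and $\{x_i\}$ has no accumulation point.

(ii) Shrink $U$ so that $A_1$ has rate $\rho$ on it. By (2.5), we can choose $l$ such that $z_l\in U$ and $\rho(n_j)\le2^{-j-1}$ for all $j\ge l$. By Lemma 2, no round $j\ge l$ fails. Take $x_I=z_l$.

(iii) By (i), $\{z_j\}$ is infinite and has an accumulation point in $\Delta$. By (ii), a tail of $\{x_i\}$ is an orbit from the given neighborhood of that point. Hence $c_1(x_i)\to0$, and Assumption 2 applies. ¤

Parts (i) and (iii) give the three conclusions of Theorem 3 in [1]. For instance, $n_j=(j+1)^2$ and $\gamma(n)=2^{-n^{2/3}}$ satisfy (2.5). This choice covers every local bound $Cq^n$, with $C$ and $q<1$ unknown, and hence covers (2.2) with $c_1$ continuous. The choice $n_j=2^{j^2}$, $\gamma(n)=2^{-(\log_2(n+1))^{2/3}}$ covers every bound $C(n+1)^{-a}$, $a>0$.

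We now turn to local algorithms whose rate need not be $O(\gamma)$. Such an algorithm may be interrupted infinitely often, and after each interruption its guaranteed progress starts afresh. This is harmless if $\rho$ is nearly constant during the time needed to recover. By (2.4), an interruption in round $j$ occurs only while $\rho>2^{-j-1}$, and above this level $\rho$ has room for few appreciable drops. We therefore choose $n_j$ among $2^j$ widely separated candidates.

Let $\gamma$ be a rate, and let $h$ be any nondecreasing, unbounded, integer valued function with $0\le h(N)\le N$. Fix positive integers $L_0,L_1,\dots$ such that
$$h(L_{k+1})\ge3L_k,\qquad\gamma(L_k)\le(k+1)^{-2}.\tag{2.6}$$
For a parameter $u\in[1,2)$, put
$$k_j=\lfloor2^ju\rfloor,\qquad n_j=L_{k_j}.\tag{2.7}$$
Since $2^j\le k_j<2^{j+1}$, we have $\gamma(n_j)\le4^{-j}$. Thus Theorem 1 applies for every $u$.

An *evaluation* is the computation of one element of $A_1(x)$ or $A_2(x)$, whether or not it is accepted. Let $e_N$ be the least value of $c_1$ on the iterates available after $N$ evaluations.

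**Theorem 2:** Suppose that Assumptions 1 and 2 hold and that the $n_j$ are given by (2.6), (2.7). Let $\rho$ be an arbitrary rate. Suppose that $\{x_i\}$ is infinite and compact, and that $A_1$ has local rate $\rho$ at every accumulation point of $\{z_j\}$ (for example, at every point of $\Delta$). Under these assumptions:

(i) For all large $N$, at most $h(N)$ of the first $N$ evaluations are evaluations of $A_2$.

(ii) For all large $N$,
$$e_N\le\rho\left(\left\lceil\frac{N-h(N)}2\right\rceil\right).\tag{2.8}$$

(iii) There is a set $E\subset[1,2)$ of Hausdorff dimension zero, depending only on $\rho$ and $\{L_k\}$, such that if $u\notin E$, then
$$\limsup_{N\to\infty}\frac{e_N}{\rho(N-h(N))}\le1.\tag{2.9}$$
In particular, if $\rho$ is fixed and $u$ is drawn uniformly from $[1,2)$, then $u\notin E$ with probability one.

**Proof:** By Theorem 1, $\{z_j\}$ is infinite. There is an open set $U$, containing all its accumulation points, on which $A_1$ has rate $\rho$. By compactness there is a $J\ge1$ such that $z_j\in U$ for all $j\ge J$.

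Suppose that only finitely many rounds fail. Then $A_2$ is evaluated finitely often, and a tail of $\{x_i\}$ is an orbit from $U$. Hence $e_N\le\rho(N-C)$ for some constant $C$ and all $N\ge C$. Since $h(N)\to\infty$, conclusion (i) and the bounds (2.8), (2.9) follow, whatever $u$ is. We may therefore suppose that infinitely many rounds fail.

(a) We first count evaluations. Let $K=\sup_i c_2(x_i)-\inf_i c_2(x_i)$, which is finite. While the counter has the value $l$, the accepted steps of $A_2$ are consecutive and each reduces $c_2$ by at least $2^{-l}$. At most one further evaluation of $A_2$ is rejected. Thus the number $G_j$ of evaluations of $A_2$ made before $z_{j+1}$ is defined satisfies
$$G_j\le\sum_{l=0}^{j+1}(K2^l+1)\le(K+1)2^{j+2}.$$
By (2.6), $L_{k+1}\ge3L_k$. Since the $k_j$ are strictly increasing,
$$\sum_{l<j}n_l\le\tfrac32L_{k_j-1},\qquad L_{k_j-1}\ge3^{2^j-1}.$$
Consequently, for large $j$,
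$$G_j+\sum_{l<j}n_l\le3L_{k_j-1}\le h(n_j).$$
Let $S_j$ be the total number of evaluations made before $z_{j+1}$ is defined. After increasing $J$, we have
$$G_j\le h(n_j),\qquad S_j\le n_j+h(n_j)\le2n_j\qquad\forall j\ge J.\tag{2.10}$$

(b) For large $N$, let $j=j(N)$ be the largest index $j\ge J$ such that round $j$ fails and its last evaluation is among the first $N$. By Lemma 2, with $l=j$, every failed round $j\ge J$ has $n_j\ge1$ steps. Hence $j(N)$ is well defined and tends to infinity. The same lemma gives
$$n_j\le N,\qquad e_N\le\rho(n_j),\qquad\rho(n_j)>2^{-j-1}.\tag{2.11}$$
Once $z_{j+1}$ is defined, $A_2$ is not evaluated again until another round has failed. By the choice of $j$, the evaluations numbered $S_j+1,\dots,N$, if there are any, construct an orbit from $z_{j+1}\in U$. Therefore
$$e_N\le\rho(N-S_j)\qquad\text{if }N\ge S_j.\tag{2.12}$$
It also follows that at most $G_j\le h(n_j)\le h(N)$ of the first $N$ evaluations use $A_2$. This proves (i).

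By (2.11) and (2.12), $e_N\le\rho(m)$, where $m=\max\{n_j,N-S_j\}$. By (2.10),
$$2m\ge n_j+N-S_j\ge N-h(n_j)\ge N-h(N).$$
This proves (ii).

(c) For $j\ge1$, define
$$B_j=\{k\mid\rho(L_k)>2^{-j-1},\ \ \rho(L_k)>2^{1/j}\rho(L_{k+1})\}.\tag{2.13}$$
From one element of $B_j$ to the next, $\rho(L_k)$ falls by a factor of at least $2^{1/j}$. If $B_j$ has at least $b\ge1$ elements, then $2^{-j-1}<2^{-(b-1)/j}\rho(0)$. Hence $|B_j|=O(j^2)$. Let
$$E=\{u\in[1,2)\mid\lfloor2^ju\rfloor\in B_j\text{ for infinitely many }j\}.$$
For any $j_0$, we can cover $E$ by taking $|B_j|$ intervals of length $2^{-j}$ for each $j\ge j_0$. Since $\sum_j|B_j|2^{-js}<\infty$ for every $s>0$, the set $E$ has Hausdorff dimension zero, and hence Lebesgue measure zero.

Now let $u\notin E$, and let $N$ be so large that $k_j\notin B_j$ for $j=j(N)$. Write $k=k_j$. The last inequality in (2.11) then implies $\rho(L_k)\le2^{1/j}\rho(L_{k+1})$. If $N<L_{k+1}$, we obtain
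$$e_N\le\rho(L_k)\le2^{1/j}\rho(L_{k+1})\le2^{1/j}\rho(N).$$
If $N\ge L_{k+1}$, then $S_j\le2L_k\le h(L_{k+1})\le h(N)$, and (2.12) gives $e_N\le\rho(N-h(N))$. In both cases
$$e_N\le2^{1/j(N)}\rho(N-h(N)),$$
which proves (iii). ¤

Our remaining two theorems show that neither the factor of two in (2.8) nor the rate $\gamma$ in Theorem 1 is peculiar to our model. For these we take $F_1=F$ and single valued maps.

**Definition:** A *switching rule* knows $F,\Delta,c_1,c_2$ and $w_0=x_0$. At each time $t=1,2,\dots$ it applies $A_1$ or $A_2$ to one of $w_0,\dots,w_{t-1}$ and obtains $w_t$. It then reports one of $w_0,\dots,w_t$ as its iterate $x_t$. Its choices may depend on everything it has seen. The choices of a *randomized* rule may also depend, measurably, on a random variable whose law does not depend on the maps. The rule *settles* if $\inf_t c_1(x_t)=0$ and $x_{t+1}\in\{x_t,A_1(x_t)\}$ for all large $t$.

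Such a rule may return to old points, resume abandoned orbits and run any number of orbits side by side. Our model is a switching rule if it repeats its report after a rejected evaluation or a stop. Damped steps are not included, since the set $F$ in Problem 1 need not be convex.

**Theorem 3:** Suppose that $F$ is the closed unit disc in $\mathbb R^2$, $\Delta=\{0\}$, $x_0=(1,0)$ and $c_1(x)=c_2(x)=\|x\|$. For every deterministic switching rule there are continuous maps $A_1,A_2$, with $\|A_1(x)\|\le\|x\|$ and $\|A_2(x)\|\le\|x\|/2$, and a local rate $\rho$ of $A_1$ at $0$, such that
$$\limsup_{N\to\infty}\frac{\min_{t\le N}c_1(w_t)}{\rho(\lfloor N/2\rfloor+1)}=\infty.\tag{2.14}$$

**Proof:** (a) We first answer the requests of the rule, and construct the maps afterwards. Put $\sigma_t=4^{-t^2}$ and $\theta_t=t/(t+1)$. Note that $\sum_{v>s}\sigma_v\le\sigma_s/3$.

The points produced will be arranged in *chains*. Each chain is an orbit of $A_1$ lying on its own ray. Chain $0$ starts at $x_0$. A chain *leads at time $N$* if it has more than $N/2$ steps after $N$ evaluations. At time $t$ we answer as follows.

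- A repeated request receives its earlier answer.
- A new request for $A_2(w)$ receives the point with norm $\sigma_t$ and polar angle $\theta_t$. This point starts chain $t$.
- A new request for $A_1(w)$ extends the chain whose last point is $w$. The answer lies on the ray of $w$. Its norm is $\|w\|-\sigma_t$ if the chain leads at time $t-1$, and $\sigma_t$ otherwise.

By induction, the norm of each point known at time $N$ is $\sigma_s$, for some $s\le N$, minus a possibly empty sum of distinct $\sigma_v$ with $s<v\le N$. This norm is at least $2\sigma_s/3$, and it equals $\sigma_N$ if $s=N$. Hence
$$\min_{t\le N}\|w_t\|\ge\sigma_N.\tag{2.15}$$
In particular, the answers are well defined and the norms decrease strictly along each chain.

(b) We extend the answers to continuous maps. Let $s_0>s_1>\cdots$ be the norms in chain $k$ over the whole infinite run. If the chain is finite, continue this sequence by zeros. Let $\delta_k=\lim s_n$. Define $a_k:[0,1]\to[0,1]$ by $a_k(s_n)=s_{n+1}$ and linear interpolation, together with
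$$a_k(r)=s_1\ \text{ on }[s_0,1],\qquad a_k(r)=\max\{0,2r-\delta_k\}\ \text{ on }[0,\delta_k].$$
Then $a_k$ is continuous and nondecreasing, and $a_k(r)\le\min\{r,\sigma_k\}$.

Choose continuous functions $\chi_k$ of the polar angle, with values in $[0,1]$, with disjoint supports, and with $\chi_k(\theta_k)=1$. For $x$ with polar coordinates $(r,\theta)$, put
$$A_1(x)=\sum_k\chi_k(\theta)a_k(r)(\cos\theta,\sin\theta),$$
where the sum is over the chains. The terms are continuous and the sum converges uniformly. This map agrees with our answers, preserves rays, and satisfies $\|A_1(x)\|\le\|x\|$. It vanishes where all the $\chi_k$ vanish. Where $\chi_k>0$, monotonicity gives
$$\|A_1^n(x)\|\le a_k^n(1)=s_n\qquad\forall n\ge1.\tag{2.16}$$

Let $v_t$ be the argument of a new request for $A_2$ at time $t$. Each $v_t$ is isolated among the points produced, since its ray is isolated and the norms along its chain decrease strictly. Choose disjoint balls about the $v_t$, of radii at most $\|v_t\|/2$. Choose continuous functions $\psi_t$, supported in these balls, with values in $[0,1]$ and $\psi_t(v_t)=1$. The uniformly convergent sum $A_2(x)=\sum_t\psi_t(x)w_t$ agrees with our answers. By (2.15), $\|w_t\|=\sigma_t\le\|v_t\|/4$. Hence $\|A_2(x)\|\le\|x\|/2$.

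(c) Suppose that a chain does not lead at time $N$; it may not yet have started. It then has $\ell\le N/2$ steps. If it is never extended beyond these, $s_{\ell+1}=0$. If it is next extended at time $t>N$, it does not lead at time $t-1$, and so $s_{\ell+1}=\sigma_t$. In either case
$$s_{\lfloor N/2\rfloor+1}\le\sigma_{N+1}.\tag{2.17}$$

We claim that there is a neighborhood $U$ of $0$ such that, for infinitely many $N$,
$$\sup_{x\in U}\|A_1^{\lfloor N/2\rfloor+1}(x)\|\le\sigma_{N+1}.\tag{2.18}$$
If there are infinitely many times at which no chain leads, this follows from (2.16) and (2.17), with $U=F$.

Otherwise some chain leads at every large time. Different chains cannot lead at times $N$ and $N+1$, since together they would have more than $N+1$ steps. Hence one chain $k$ is the only leader at all large times. It is infinite, and eventually its norm is reduced only by subtracting the numbers $\sigma_t$. By (a), $\delta_k>0$. Let $U=\{x\mid\|x\|<\delta_k/2\}$. Then $A_1$ vanishes on the part of $U$ where $\chi_k>0$, and (2.16), (2.17) apply to all other chains. This proves the claim.

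Finally, put
$$\rho(n)=\max\Big\{\sigma_{2n},\ \sup_{x\in U}\|A_1^n(x)\|\Big\}.$$
This sequence is positive and nonincreasing, and $\rho(\lfloor N/2\rfloor+1)\le\sigma_{N+1}$ whenever (2.18) holds. Thus $\rho$ is a local rate. By (2.15), the quotient in (2.14) is at least $\sigma_N/\sigma_{N+1}=4^{2N+1}$ for these $N$. ¤

These examples satisfy Assumptions 1 and 2, and $F$ is compact. Thus, under the hypotheses of Theorem 2, no deterministic switching rule can guarantee a best residual $O(\rho(\lceil\lambda N\rceil))$ with $\lambda>1/2$.

**Theorem 4:** Suppose that $F=[0,1]$, $\Delta=\{0\}$, $x_0=1$, $c_1(x)=c_2(x)=x$ and $A_2(x)=x/2$. For every switching rule, deterministic or randomized, there is a rate $\gamma$ with the following property. Let $\rho$ be any rate which is not $O(\gamma)$ and satisfies
$$\rho(n+1)\ge\rho(n)/2\qquad\forall n.\tag{2.19}$$
Then there is a nondecreasing Lipschitz map $A_1$, with $x/2\le A_1(x)\le x$ and with a local rate $O(\rho)$ at $0$, on which the rule fails to settle with positive probability.

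**Proof:** Call a map *admissible* if it is nondecreasing, Lipschitz, and lies between $x/2$ and $x$. An admissible map equal to $x/2$ near $0$ has local rate $2^{-n}$, which is $O(\rho)$ by (2.19). If the rule fails to settle with positive probability on such a map, any $\gamma$ will do. We therefore suppose that it settles almost surely on each of them.

(a) For $m\ge1$, put
$$p_m=4^{-m}/3,\qquad I_m=(6p_m/7,\,3p_m),\qquad g_m(x)=\min\{(x+3p_m)/4,\ 4x-3p_m\}.$$
The intervals $I_m$ are disjoint, and $g_m(x)>x/2$ exactly when $x\in I_m$. Also $g_m(x)\le x$, with equality only at $p_m$. The function $g_m$ maps dyadic rationals to dyadic rationals, whereas $p_m$ is not dyadic.

We define a map $a_S$ for each finite set $S$ of positive integers, starting from $a_\emptyset(x)=x/2$. Each $a_S$ will be admissible with Lipschitz constant $4$, will preserve dyadic rationals, will equal $x/2$ outside $\bigcup_{m\in S}I_m$, and will satisfy $a_S(x)<x$ for $x>0$.

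Given $a_S$ and an integer $m$ larger than every element of $S$, let $b=\max\{a_S,g_m\}$. This map is admissible, equals $x/2$ near $0$, and satisfies
$$b(x)\ge p_m\qquad\forall x\ge p_m.\tag{2.20}$$
The rule settles almost surely when $A_1=b$. Hence there is a time $\tau=\tau(S,m)$ by which it has reported a point below $p_m$ with probability at least $1-2^{-m}$.

Let $W$ be the set of points obtainable from $1$ by at most $\tau$ applications of $b$ and $A_2$. It is a finite set of dyadic rationals in $[2^{-\tau},1]$. We can therefore choose a dyadic $\eta>0$ such that $g_m(x)\le x-\eta$ on $W$. Put
$$a_{S\cup\{m\}}(x)=\max\{a_S(x),\ \min\{g_m(x),x-\eta\}\}.$$
This map has the required properties, and it agrees with $b$ on $W$.

(b) The iterates of $1$ under each $a_S$ tend to $0$, its only fixed point. Since $\{1,\dots,m-1\}$ has finitely many subsets, there are integers $0=T_0<T_1<\cdots$ such that
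$$a_{S\cup\{m\}}^{T_m}(1)\le6p_m/7\qquad\forall m\ge1,\quad\forall S\subset\{1,\dots,m-1\}.\tag{2.21}$$
Define $\gamma(n)=4^{-m}$ for $T_m\le n<T_{m+1}$.

(c) Let $\rho$ be as in the statement. Then $\rho(T_m)\ge4^{-m}$ for infinitely many $m$, since otherwise $\rho(n)\le\gamma(n)$ for all large $n$. From these indices choose $1\le m_1<m_2<\cdots$ successively so that
$$4^{-m_{k+1}}\le2^{-\tau_k},\qquad\text{where }S_k=\{m_1,\dots,m_k\},\quad\tau_k=\tau(S_{k-1},m_k).$$
Write $b_k,W_k$ for the map and the set associated with $(S_{k-1},m_k)$ in (a), and put $A_1=\sup_k a_{S_k}$. This map is admissible and equals $x/2$ outside $\bigcup_kI_{m_k}$. It equals $a_{S_k}$ on $[4^{-m_{k+1}},1]$, an interval which contains both $W_k$ and $[6p_{m_k}/7,1]$.

Let $y_n=A_1^n(1)$. If $y_n\in I_{m_k}$, then $y_0,\dots,y_n$ are also iterates of $a_{S_k}$, and (2.21) gives $n<T_{m_k}$. In that case
$$y_{n+1}\le4^{-m_k}\le\rho(T_{m_k})\le\rho(n+1).$$
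If $y_n$ lies in none of these intervals, then $y_{n+1}=y_n/2$. By (2.19) and induction, $y_n\le C\rho(n)$, with $C=\max\{1,1/\rho(0)\}$. Since $A_1$ is nondecreasing, it has rate $C\rho$ on all of $F$.

(d) Since $A_1=b_k$ on $W_k$, the rule behaves identically on these two maps up to time $\tau_k$. With probability at least $1-2^{-m_k}$, there is thus a first time $t\le\tau_k$ at which $x_t<p_{m_k}$. Then $x_{t-1}\in W_k$ and $x_{t-1}\ge p_{m_k}$, so (2.20) shows that
$$x_t\notin\{x_{t-1},A_1(x_{t-1})\}.$$
Moreover $2^{-t}\le x_t<4^{-m_k}$, and hence $t>2m_k$. By the Borel–Cantelli lemma, almost surely such a time exists for every large $k$. Hence, almost surely, the rule does not settle. ¤

**Corollary:** In the setting of Theorem 4, let $\mathcal R$ be a family of rates satisfying (2.19). Consider all maps $A_1$ which have a local rate $O(\rho)$ at $0$ for some $\rho\in\mathcal R$. There is a switching rule which settles almost surely on each of these maps if and only if there is one rate $\gamma$ such that $\rho=O(\gamma)$ for every $\rho\in\mathcal R$. In particular, no rule settles almost surely on every map which has a local rate.

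**Proof:** Sufficiency follows from parts (i) and (ii) of Theorem 1, and necessity from Theorem 4. For the last assertion, given $\gamma$, put $\rho(n)=\max_{m\le n}2^{m-n}\sqrt{\gamma(m)}$. This is a rate which satisfies (2.19) and is not $O(\gamma)$. ¤

## 3. Applications

We first show how the hypotheses on the constructed sequence can be replaced by hypotheses on the data. Consider the problem
$$\min\{f(z)\mid z\in\mathbb R^d\},\tag{3.1}$$
where $f$ is continuously differentiable. Let $P:\mathbb R^d\to\mathbb R^d$ be the iteration map of the algorithm to be stabilized.

**Assumption 3:** For some $b\ge f(x_0)$, the set $F=\{z\mid f(z)\le b\}$ is compact, and no stationary point has $f(z)=b$.

**Assumption 4:** The map $P$ is continuous. For every stationary point $z\in F$ and every neighborhood $V$ of $z$, the iterates of $P$ from all points sufficiently near $z$ remain in $V$ and converge to a stationary point.

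We define
$$\Delta=\{z\in F\mid\nabla f(z)=0\},\qquad F_1=\{z\in F\mid P(z)\in F\}.\tag{3.2}$$
We take $A_1=P$ and $c_1=\|\nabla f\|$ on $F_1$, and $c_2=f$. For $A_2$ we use Armijo's gradient step [17],
$$A_2(z)=z-\beta^{k(z)}\nabla f(z),\tag{3.3}$$
where $\alpha,\beta\in(0,1)$ and $k(z)$ is the least integer $k\ge0$ such that
$$f(z-\beta^k\nabla f(z))-f(z)\le-\alpha\beta^k\|\nabla f(z)\|^2.\tag{3.4}$$

If $\nabla f(z)\ne0$, then (3.4) holds strictly for some $k$. By continuity it holds with the same $k$ at all nearby $z'$. Thus $k(z')\le k$, and the decrease at $z'$ is at least $\alpha\beta^k\|\nabla f(z')\|^2$. This verifies Assumption 1. Assumption 2 follows from the continuity of $\nabla f$.

By Assumption 3, the compact set $\Delta$ lies in the interior of $F$. By Assumption 4, it has a compact neighborhood $U$ from which the iterates of $P$ remain in $F$, hence in $F_1$, and converge to points of $\Delta$. Lemma 1 shows that $P$ has a rate on $U$.

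Let $\rho$ be any such rate, and draw $u$ uniformly in (2.7). By Theorems 1 and 2, with probability one either the model ends at a stationary point, or the least gradient norm recorded after $N$ evaluations is at most $(1+o(1))\rho(N-h(N))$. No nondegeneracy of the stationary points is needed, and $P$ need not reduce $f$ or $\|\nabla f\|$.

The same construction applies to a continuously differentiable system $g(z)=0$. We take $f=\frac12\|g\|^2$ and $c_1=\|g\|$, and require in addition that every stationary point of $f$ in $F$ be a root.

Finally, we give a simple example which lies outside the scope of [1]. Let $f(z)=z^4/4$ on $\mathbb R$, and let
$$P(z)=z-z|z|^s,\qquad0<s<2.\tag{3.5}$$
The iterates $y_n$ of $P$ diverge if $|y_0|^s>2$. If $0<|y_0|<1$, then $v_n=|y_n|^{-s}$ satisfies
$$v_{n+1}=v_n(1-1/v_n)^{-s}\ge v_n+s,\qquad v_{n+1}-v_n\to s.$$
Hence $|f'(y_n)|\le(1+sn)^{-3/s}$, and this bound is asymptotically exact. The map $P$ is locally faster than the gradient method, whose step near $0$ is (3.5) with $s=2$. Nevertheless, the test $c_1(x_i)\le q^j$ of [1] eventually interrupts every such orbit. Our model, with the single choice $n_j=2^{j^2}$, either ends at $0$ or eventually uses $P$ alone, for every $s\in(0,2)$ and every $x_0$.

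## Conclusion

We have shown that Polak's stabilization theorem does not depend on superlinear, linear or monotone local convergence. A switching rule can be made to end with the local algorithm alone for all rates bounded by a prescribed one, and no switching rule can do so for all rates. Without such a bound, and for compact sequences of iterates, the local bound on the best residual can still be retained. The optimal asymptotic slowdown is two for deterministic switching rules, and one random number removes it almost surely. These bounds are asymptotic. When $h$ grows slowly the rounds in (2.6) are very long, and we make no claim about the efficiency of the early iterations.
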